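\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2cm]{geometry}

\newcommand{\ve}{\varepsilon}
\newcommand{\x}{{\bf x}}
\newcommand{\X}{{\bf X}}
\newcommand{\z}{{\bf z}}
\newcommand{\cc}{{\bf c}}
\newcommand{\uu}{{\bf u}}
\newcommand{\bs}{\boldsymbol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Minimax sample sizes of sequential trials\\ for personalized treatment rules in linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many subjects a trial needs in order to learn a personalized choice among $K$ treatments, when the allocation may depend on the covariates and on all earlier responses. The outcome in each arm follows its own linear model in $p$ covariates, with sub-Gaussian errors of scale $\sigma$. The criterion is the maximal regret, for the least favorable covariate distribution, and the target regret $\epsilon$ tends to zero. For all $p\ge1$ and $K\ge 2$ the required sample size is $pK\min\{p,\log K\}\,\sigma^2/\epsilon^2$ up to universal constants, whereas designs that ignore the responses need order $pK\log K\,\sigma^2/\epsilon^2$. Thus the advantage of a sequential trial shrinks as covariates are added. When $K\to\infty$ and $p/\log K\to\infty$ we find the exact constant: the sample size is $(2/3+o(1))\,pK\log K\,\sigma^2/\epsilon^2$. It is attained by a one-stage design that ignores the covariates and draws unequal arm sizes by lottery. In this regime nothing is gained, to first order, by adapting to the responses, allocating by covariates, or selecting the subjects. Balanced randomization needs three times as many subjects, however its data are analyzed.
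\end{abstract}

\section{Introduction}

We consider a trial that compares $K$ treatments in order to produce a rule for future patients, which recommends a treatment on the basis of $p$ baseline covariates. The quality of the rule is measured by its regret, the expected outcome that is lost relative to the best rule.

\citet{ARP} studied the design of such trials when each arm has its own linear regression and the subjects are an unselected sample from the population. For two treatments they showed that the approximately optimal allocation ignores the covariates, and that balanced randomization is minimax under a common bound on the variances. For three or more treatments their optimal allocation depends on the covariates and on the unknown coefficients. They suggested two remedies, namely sequential designs and the minimax criterion, and left both open for $K>2$. Here we combine the two and ask for the smallest trial that guarantees a given regret, when any sequential design and any final analysis may be used.

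Without covariates the answer is well known. Sequential elimination finds a nearly best treatment with a sample size of order $K$ \citep{EMM,MT,AB}, while a design fixed in advance pays an additional factor of $\log K$; see \citet{Jamieson}, and \citet{Manski} for bounds on the size of balanced trials. The saving comes from dropping poor arms early. With covariates, a treatment that is poor for most patients may be the best for a few, and it is not clear that any arm can be dropped.

We show that the minimax sample size is proportional to $pK\min\{p,\log K\}$. The factor saved by a sequential trial is therefore of order $\max\{1,(\log K)/p\}$. When $K$ is large and $p$ is much larger than $\log K$, the factor tends to exactly one, and the two-treatment conclusion of \citet{ARP} returns: an asymptotically minimax design need not look at the covariates. That design is not balanced, however, and it uses one third of the subjects required by balanced randomization. All these statements refer to the least favorable covariate distribution and to large samples.

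The closest earlier work is in the literature on linear contextual bandits. \citet{Zanette} construct a design that ignores the responses and is minimax up to logarithmic factors. For the present model, which has $(p+1)K$ coefficients, bounds of this kind leave the sample size between $pK$ and $pK\log K$, and the whole value of a sequential trial lies inside this gap. \citet{LWZ} prove that a factor $\sqrt{\log K}$ is unavoidable in the cumulative regret when the arms share one parameter and their features are arbitrary and change over time. Their construction does not apply to separate regressions on a common, identically distributed covariate vector. \citet{Kato} study adaptive designs for learning treatment rules, with bounds that depend on the outcome variances, and \citet{Maiti} compare adaptive and fixed designs in linear bandits without covariates. Designs that select their subjects are studied by \citet{Minsker}, \citet{Brunskill} and \citet{Shah}; our lower bounds allow such selection. We are not aware of an earlier result that closes the gap above for sequential designs, in order or in the constant. The ideas that we borrow in the proofs are credited where they are used.

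Section \ref{sec:problem} defines the designs and the minimax sample size, and Section \ref{sec:main} states the two main theorems. Section \ref{sec:many} treats the case of many covariates, with the lottery design and the matching lower bound. Section \ref{sec:few} treats the case of few covariates and presents the sequential design. Limitations and open questions are collected in Section \ref{sec:discussion}. All proofs are in the Appendix.

\section{Problem Statement}\label{sec:problem}

There are $K\ge2$ treatments and $p\ge1$ covariates, and we write $d:=p+1$. The covariate vector $\X$ has a bounded density $f$ on $[0,1]^p$. Under treatment $k$ the response is
\[
Y=g_k(\X)+\ve,\qquad g_k(\x)=\alpha_k+\bs\beta_k^t\x .
\]
The errors are independent across subjects and independent of the covariates. Their distribution may depend on the treatment, and it satisfies $Ee^{a\ve}\le e^{a^2\sigma^2/2}$ for all real $a$. The parameter space $\Gamma$ consists of all such error distributions and all coefficients for which $|g_k|\le1$ on $[0,1]^p$. Any other fixed bound gives the same results. The density $f$ and the scale $\sigma$ are known to the designer. The lower bounds use only $N(0,\sigma^2)$ errors, so the theorems also hold when the errors are known to be normal.

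Subject $i=1,\ldots,n$ has covariates $\X_i$, treatment $T_i$ and response $Y_i$. A design may use an auxiliary random element $\omega$, independent of the errors. We consider four nested classes.
\begin{itemize}
\item In a \emph{sequential} design (seq), the $\X_i$ are drawn independently from $f$, and $T_i$ is a function of $\omega$, $\X_i$ and the data of the earlier subjects.
\item A \emph{one-stage} design (one) is a sequential design that does not use the responses. The designs of \citet{ARP} belong to this class.
\item In the \emph{balanced} design (bal), the $T_i$ are independent, uniform on $\{1,\ldots,K\}$, and independent of the covariates.
\item In a \emph{selective} design (sel), the pair $(\X_i,T_i)$ is any function of $\omega$ and $Y_1,\ldots,Y_{i-1}$, with $\X_i$ in the support of $f$. Every sequential design is selective, because a sample from $f$ can be included in $\omega$.
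\end{itemize}
The trial ends with a rule $\widehat\delta(\x)\in\{1,\ldots,K\}$, which may be any measurable function of $\x$, the data and $\omega$. Its regret is
\[
R:=E\Big[\max_k g_k(\widetilde\X)-g_{\widehat\delta(\widetilde\X)}(\widetilde\X)\Big],
\]
where $\widetilde\X\sim f$ is independent of the trial. For a class $\mathcal D$ of designs, let $r_n(f,\mathcal D)$ be the infimum of $\sup_\Gamma R$ over the designs in $\mathcal D$ and all rules. Define
\[
N^-_{\mathcal D}:=\sup_f\ \liminf_{n\to\infty}\frac{n\,r_n(f,\mathcal D)^2}{\sigma^2},\qquad
N^+_{\mathcal D}:=\sup_f\ \limsup_{n\to\infty}\frac{n\,r_n(f,\mathcal D)^2}{\sigma^2}.
\]
A statement about $N_{\mathcal D}$ is meant for both versions. In words, about $N_{\mathcal D}\,\sigma^2/\epsilon^2$ subjects are necessary and sufficient to guarantee a small regret $\epsilon$ in the hardest population. This is consistent with the regret of order $1/n$ that \citet{ARP} obtain at fixed coefficients, because the worst coefficients change with $n$.

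We use the notation
\[
\z:=\binom1\x,\qquad \bs Q:=\int\z\z^tf(\x)d\x,\qquad v(\x):=(\z^t\bs Q^{-1}\z)^{1/2},\qquad \|g\|^2:=\int g(\x)^2f(\x)d\x .
\]
Then $\|v\|^2=d$, and $|g(\x)|\le\|g\|\,v(\x)$ for every affine function $g$. Ties between treatments are always broken in favor of the smallest index.

\section{The minimax sample size}\label{sec:main}

The first theorem gives the order of the sample size for all numbers of treatments and covariates.

\begin{theorem}\label{thm:order}
There are universal constants $c,C>0$ such that for all $p\ge1$ and $K\ge2$,
\begin{align*}
c\,dK\min\{d,\log K\}&\le N_{\rm sel}\le N_{\rm seq}\le C\,dK\min\{d,\log K\},\\
c\,dK\log K&\le N_{\rm one}\le N_{\rm bal}\le 2\,dK\log K .
\end{align*}
\end{theorem}

For a fixed number of covariates, a sequential trial thus saves the full factor of $\log K$, even though all $K$ treatments may appear in the optimal rule. Once there are $\log K$ covariates, it saves at most a constant factor. The second theorem shows that with more covariates this constant becomes one.

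\begin{theorem}\label{thm:sharp}
If $K\to\infty$ and $p/\log K\to\infty$, then
\[
\frac{N_{\rm sel}}{dK\log K}\to\frac23,\qquad
\frac{N_{\rm seq}}{dK\log K}\to\frac23,\qquad
\frac{N_{\rm one}}{dK\log K}\to\frac23,\qquad
\frac{N_{\rm bal}}{dK\log K}\to2 .
\]
The limit $2/3$ is attained by the lottery design of Section \ref{sec:lottery}, whose allocation uses neither the covariates nor the responses.
\end{theorem}

There is no upper restriction on $p$ in Theorem \ref{thm:sharp}. Note also that the definition of $N_{\rm bal}$ allows any final rule, so the factor of three cannot be recovered by shrinkage or by any other analysis of a balanced trial.

\section{The case of many covariates}\label{sec:many}

\subsection{The balanced design and the lottery design}\label{sec:lottery}

Let $\widehat g_k$ be the least squares estimate of $g_k$ from arm $k$. We first record the standard bound for the balanced design.

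\begin{proposition}\label{prop:bal}
For every $f$, the balanced design with the rule $\arg\max_k\widehat g_k(\x)$ satisfies
\[
\limsup_{n\to\infty}\sqrt n\,\sup_\Gamma R\le\sigma\sqrt{2dK\log K}.
\]
\end{proposition}

The \emph{lottery design} is as follows. Put
\[
S:=K/3+1+K^{2/3},\qquad \lambda:=\sqrt{2\log\{K(1+\log K)\}} .
\]
Before the trial, draw $U_1,\ldots,U_K$ independently and uniformly from $\{1/K,2/K,\ldots,1\}$. If $\sum_kU_k^2\le S$, assign $\lfloor nU_k^2/S\rfloor$ randomly chosen subjects to treatment $k$, ignore the remaining subjects, and use the rule
\begin{equation}\label{eq:lcb}
\widehat\delta(\x):=\arg\max_k\Big\{\widehat g_k(\x)-\lambda\,\frac{\sigma v(\x)\sqrt{S/n}}{U_k}\Big\}.
\end{equation}
In the rare event that $\sum_kU_k^2>S$, use the design and rule of Proposition \ref{prop:bal}.

\begin{proposition}\label{prop:lottery}
There is a sequence $\eta_K\to0$ such that for all $p$, $K$ and $f$ the lottery design satisfies
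\[
\limsup_{n\to\infty}\sqrt n\,\sup_\Gamma R\le(1+\eta_K)\,\sigma\sqrt{\tfrac23\,dK\log K}.
\]
\end{proposition}

Rule \eqref{eq:lcb} maximizes a lower confidence bound, as in the pessimistic rules of offline learning \citep[e.g.,][]{JYW}. The constant can be explained informally. Measure arm sizes in units of $n/K$, and effects in units of the smallest effect that a balanced trial can detect among $K$ arms. An arm of size $t$ then misses an effect $a$ when $t<1/a^2$. Under the lottery $t\approx3U^2$, so this has probability at most about $1/(a\sqrt3)$. The expected loss is at most about $1/\sqrt3$ whatever the value of $a$, compared with a loss of $1$ when $t=1$. The standard errors follow the equal-revenue distribution of auction theory \citep[see][]{HR}.

\subsection{A lower bound for all designs}\label{sec:lower}

The difficult part of Theorem \ref{thm:sharp} is that no sequential or selective design does better. The usual hard example, a population of $d$ unrelated strata, cannot show this, because elimination within each stratum removes the factor $\log K$.

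We use instead a population with many subtypes, whose covariate vectors are nearly orthogonal but far more numerous than the dimension. Each treatment helps a few subtypes, and the trial must find out which. No arm can be dropped, since every arm is best for someone. Finding the subtype helped by an arm amounts to identifying one of $m$ known vectors from adaptively chosen, noisy linear measurements. The next lemma gives a sharp lower bound on the cost of this task when the vectors resemble a normal sample.

Let $\nu$ be the $N(0,\bs I_q)$ distribution. A list $\cc_1,\ldots,\cc_m\in\mathbb R^q$ with empirical distribution $\nu_m$ is called \emph{$\eta$-regular} if
\begin{equation}\label{eq:regular}
\nu_m(A)\ge\nu(A)-m^{-1/2+\eta/8}\sqrt{\nu(A)}
\end{equation}
for all sets $A=\{\cc:P_1(\cc)>0,\ P_2(\cc)\le0\}$, where $P_1$ and $P_2$ are polynomials of degree at most two.

\begin{lemma}\label{lem:decode}
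Fix $\eta\in(0,1)$, and let $q\le(\log m)^{3/2}$.

(a) A sample of size $m$ from $\nu$ is $\eta$-regular with probability tending to one as $m\to\infty$, uniformly in $q$.

(b) There is $m_0(\eta)$ such that the following holds for every $\eta$-regular list with $m\ge m_0(\eta)$ and every $n$. Let $W$ be uniform on $\{1,\ldots,m\}$ and let $y_i=\uu_i^t\cc_W+\ve_i$ for $i=1,\ldots,n$. Here the $\ve_i$ are independent $N(0,1)$ variables, independent of $W$, and $\uu_i\in\mathbb R^q$ is any function of $y_1,\ldots,y_{i-1}$. Then, for any functions $\phi_1,\ldots,\phi_m$ of $y_1,\ldots,y_n$ with values in $[0,1]$,
\begin{equation}\label{eq:decode}
E\Big[\phi_W\,I\Big\{\sum_i|\uu_i|^2\le2(1-\eta)\log m,\ \ \sum_w\phi_w\le1/\eta\Big\}\Big]\le\eta .
\end{equation}
\end{lemma}

The measurements in (b) may depend on the list in any way. The lemma is a version with feedback of the approximation of output statistics by random codes \citep{HV}. Limits on adaptive measurement of sparse vectors were obtained by \citet{ACD}. A normal mixture is also used as a reference measure for adaptive decoding in \citet[Lemma 3]{QO}. The pointwise likelihood bound there contains an additive term of the order of the dimension, which we cannot afford, since we need $q$ to be a large multiple of $\log m$.

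A single effect size does not give the constant $2/3$, because the design could concentrate on as many arms as it can resolve. We therefore let each arm carry several effects of different sizes in the same coordinates, as in superposition coding \citep{Cover}. This leads to the following bound.

\begin{proposition}\label{prop:lower}
Fix $\eta\in(0,1)$, positive numbers $\tau_1,\ldots,\tau_L$, and positive weights $\rho_1,\ldots,\rho_L$ that sum to one. Put
\[
\Psi(t):=\sum_{l=1}^L\rho_l\,\tau_l^{-1/2}\,I\{t\le\tau_l\}.
\]
There are constants $C_1,K_1\ge1$, depending only on these quantities, with the following property. Let $K_0\ge K_1$, $J\ge1$ and $B\ge1$ be integers, put $q:=\lceil C_1\log K_0\rceil$, and suppose that $JK_0\le K$ and $Bq\le p-1$. Then there is a density $f$ such that, for all sufficiently large $n$, every selective design and every rule satisfy
\begin{equation}\label{eq:lower}
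\sup_\Gamma R\ge\sigma\Big(\frac{1-\eta}{1+\eta}\Big)^{3/2}\sqrt{\frac{2\,Bq\,JK_0\log(\eta K_0)}{n}}\ \big[E\Psi(\widetilde t\,)-4\eta\Psi(0)\big].
\end{equation}
Here $\widetilde t\ge0$ is a random variable that depends on the design and satisfies $E\,\widetilde t\le1$. If $JK_0=K$ and the design is balanced, then $P(\widetilde t>1+\eta)\to0$ as $n\to\infty$.
\end{proposition}

The variable $\widetilde t$ is the relative amount of data that a randomly chosen arm receives on a randomly chosen block of covariates. Equally spaced $\tau_l$ with $\rho_l\propto\sqrt{\tau_l}$ make $\Psi$ nearly linear on the range of the $\tau_l$. Whatever the design gains by giving more subjects to one arm, it then loses on the others.

\section{The case of few covariates}\label{sec:few}

\subsection{A sequential design}

The factor $\log K$ in Proposition \ref{prop:bal} arises because, among many arms, some are badly overestimated. An overestimated arm does harm in proportion to the share of the population to which it is recommended. Our design therefore re-examines an arm only when its share is large. The shares sum to one, so few arms need this at any one time. The danger is that large shares pass from arm to arm. We control this by letting the working estimates move only downwards, and only rarely.

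The first $\lfloor n/2\rfloor$ subjects form a balanced trial, which gives a reserve rule as in Proposition \ref{prop:bal}. For the remaining subjects put
\[
n_0:=\lfloor n/(20K)\rfloor,\qquad r:=4\sigma\sqrt{2d/n_0}.
\]
When arm $k$ reaches \emph{level} $i=0,1,\ldots$, it receives the next $2^in_0$ subjects, and $\widehat g_{k,i}$ denotes the least squares estimate from this batch alone. Some of these estimates are \emph{posted}.
\begin{enumerate}
\item Bring every arm to level $0$ and post $\widehat g_{k,0}$.
\item Let $H_k(\x)$ be the minimum at $\x$ of the posted estimates of arm $k$. The current rule is $\arg\max_kH_k(\x)$. The \emph{share} of arm $k$ is the probability under $f$ that this rule recommends $k$.
\item Suppose that some arm $k$, currently at level $i$, has a share larger than $\exp(2^i)/K$. Move the first such arm to level $i+1$, and post $\widehat g_{k,i+1}$ if and only if
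\begin{equation}\label{eq:post}
\|\widehat g_{k,i+1}-\widehat g_{k,i}\|>2r\,2^{-i/4}.
\end{equation}
Return to Step 2.
\item If there is no such arm, stop and report the current rule.
\end{enumerate}
If these steps call for more than $10Kn_0$ subjects in total, stop and report the reserve rule. Subjects who are left over are ignored.

\begin{proposition}\label{prop:seq}
For all $p$, $K$ and $f$, this sequential design satisfies
\[
\limsup_{n\to\infty}\sqrt n\,\sup_\Gamma R\le410\,\sigma d\sqrt K .
\]
\end{proposition}

The allocation does not use the covariates of the incoming subject. Hence, up to a constant, the minimax sample size is reached in every regime without allocating by covariates.

\subsection{Lower bounds}

When $d<\log K$, the matching lower bound comes from Proposition \ref{prop:lower} with $K_0$ exponential in $d$. The arms are split into $J$ groups of size $K_0$, and one covariate determines which group is relevant to a patient. That argument requires both $d$ and $K$ to exceed a constant. The remaining cases, and the bound for one-stage designs, are covered by a stratified version of the classical argument for bandits \citep{Auer}.

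\begin{proposition}\label{prop:strata}
There is a universal $c>0$ such that $N^-_{\rm sel}\ge c\,dK$ and $N^-_{\rm one}\ge c\,dK\log K$ for all $p\ge1$ and $K\ge2$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

Under linear models, the worst-case value of running a trial sequentially is governed by the ratio of $\log K$ to the number of covariates. With few covariates it is as large as in the classical selection problem. With many covariates and many treatments it vanishes to first order, and what matters is to randomize the arm sizes and to penalize the imprecise arms.

The lower bounds also apply to bandit problems with a separate linear model for each arm, such as the two-armed problem of \citet{GZ} and its extension to $K$ arms. Given a bandit policy, report the allocation rule that it used at a uniformly chosen time. The regret of this rule is the cumulative regret divided by $n$. By Theorem \ref{thm:order}, there is a density $f$ for which the maximal cumulative regret of every policy is at least a universal constant times $\sigma\sqrt{n\,dK\min\{d,\log K\}}$, for all large $n$.

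The results have several limitations. They concern the worst case, and they do not exclude gains from sequential or covariate-dependent allocation at particular coefficients or in particular populations. The sample size tends to infinity before $p$ and $K$ do. The factor of three is a limit, and the error term in Proposition \ref{prop:lottery} decreases slowly, so we make no claim that the lottery improves a trial with a handful of arms. The constant in Proposition \ref{prop:seq} has not been optimized.

Two questions remain open. The first is the exact constant when $p=O(\log K)$. The second is the role of the covariate distribution. Our least favorable populations consist of well separated subtypes, and we do not know whether a sequential trial can remove the factor $\log K$, for every $p$, when the covariate density is log-concave.

\clearpage
\section{Appendix: Proofs}

We divide the responses by $\sigma$, and so take $\sigma=1$ and $|g_k|\le G$ for a fixed constant $G$.

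\subsubsection*{A reduction used in the upper bounds}

Consider a batch of $n'\ge16$ unselected subjects who all receive treatment $k$. Call it \emph{well conditioned} if $\sum_i\z_i\z_i^t\succeq(1-n'^{-1/4})\,n'\bs Q$. By Hoeffding's inequality, applied to each entry, this fails with probability at most $2d^2e^{-c_f\sqrt{n'}}$, where $c_f>0$ depends only on $f$.

For the analysis, replace the least squares estimate by the true $g_k$ whenever its batch is not well conditioned. For fixed $p$ and $K$, each of our designs involves a bounded number of batches, with sizes of order $n$. In the balanced design this holds after conditioning on the assignments, since all arm sizes exceed $n/K-n^{3/4}$ except with probability at most $Ke^{-2\sqrt n}$. The loss is at most $2G$. Hence the replacement changes the regret by $o(n^{-1/2})$, uniformly over $\Gamma$, and we make it without changing the notation.

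Let $\bf e$ be $\bs Q^{1/2}$ times the error in the estimated coefficients. Then $|{\bf e}|=\|\widehat g_k-g_k\|$ and $\widehat g_k(\x)-g_k(\x)=(\bs Q^{-1/2}\z)^t{\bf e}$. Conditioning on the covariates gives
\begin{equation}\label{eq:subg}
E\exp({\bf a}^t{\bf e})\le\exp(s^2|{\bf a}|^2/2)\quad\text{for all }{\bf a}\in\mathbb R^d,\qquad s^2:=\frac1{n'(1-n'^{-1/4})}\le\frac2{n'} .
\end{equation}
In particular, $\widehat g_k(\x)-g_k(\x)$ is centered and sub-Gaussian with scale $s\,v(\x)$. Integrating \eqref{eq:subg} over ${\bf a}\sim N(0,\bs I_d/(2s^2))$ gives $E\exp\{|{\bf e}|^2/(4s^2)\}\le2^{d/2}$. Therefore
\begin{equation}\label{eq:normtail}
P(\|\widehat g_k-g_k\|>y)\le2^{d/2}\exp(-n'y^2/8).
\end{equation}

\subsubsection*{Proof of Proposition \ref{prop:bal}}

Fix $\x$, let $k^*$ be a best treatment at $\x$, and put $e_k:=\widehat g_k(\x)-g_k(\x)$. The loss at $\x$ is at most $\max_ke_k-e_{k^*}$. The $e_k$ are centered and sub-Gaussian with scale $(1+o(1))v(\x)\sqrt{K/n}$. The expected loss is therefore at most $(1+o(1))v(\x)\sqrt{2K\log K/n}$. Integrate over $\x$ and use $\int vf\le\sqrt d$. \qed

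\subsubsection*{Proof of Proposition \ref{prop:lottery}}

First consider a hypothetical trial in which arm $k$ has $\lfloor nU_k^2/S\rfloor$ subjects and rule \eqref{eq:lcb} is used, whatever the value of $\sum_kU_k^2$. Fix $\x$ and write
\[
\mu_k:=g_k(\x),\qquad s:=v(\x)\sqrt{S/n},\qquad Z_k:=U_k\{\widehat g_k(\x)-\mu_k\}/s .
\]
The rule maximizes $V_k:=\mu_k+s(Z_k-\lambda)/U_k$. The pairs $(U_k,Z_k)$ are independent. By \eqref{eq:subg},
\[
P(\pm Z_k\ge y\mid U_k)\le e^{-y^2/(2\kappa^2)}\qquad(y\ge0),
\]
where $\kappa=\kappa_n\to1$ does not depend on $\x$ or on the parameters.

Let $k^*$ be a best treatment at $\x$, let $j$ maximize $V_k$ over $k\ne k^*$, and put $D:=(\mu_{k^*}-V_j)_+$. A loss occurs only if $j$ is chosen, and then $V_{k^*}\le V_j$. Since $\mu_{k^*}-\mu_j\le D+(V_j-\mu_j)_+$, the loss is at most
\begin{equation}\label{eq:twoterms}
D\,I\{s(\lambda-Z_{k^*})/U_{k^*}\ge D\}+\sum_k(V_k-\mu_k)_+ .
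\end{equation}
The variable $D$ is independent of $(U_{k^*},Z_{k^*})$. Let $A$ be independent of everything else, with $P(A\ge y)=e^{-y^2/2}$ for $y\ge0$. Given $U_{k^*}$, the variable $-Z_{k^*}$ is stochastically smaller than $\kappa A$. Also $P(U_{k^*}\le u)\le u$ for all $u\ge0$. Hence, given $D>0$, the expectation of the first term in \eqref{eq:twoterms} is at most
\[
D\,P\big(U_{k^*}\le s(\lambda+\kappa A)/D\ \big|\ D\big)\le s\,E(\lambda+\kappa A)=s\big(\lambda+\kappa\sqrt{\pi/2}\big).
\]
For the second term, $E(1/U_k)\le1+\log K$ and $E[(Z_k-\lambda)_+\mid U_k]\le(\kappa^2/\lambda)e^{-\lambda^2/(2\kappa^2)}$. Its expectation is therefore at most
\[
s\,K(1+\log K)\,\frac{\kappa^2}{\lambda}\,e^{-\lambda^2/(2\kappa^2)}=(1+o(1))\,\frac s\lambda\qquad(n\to\infty).
\]

Now return to the actual design. Since $KEU_1^2\le K/3+1$, Hoeffding's inequality gives $P(\sum_kU_k^2>S)\le e^{-2K^{1/3}}$. Losses are nonnegative, so integrating over $\x$ and using Proposition \ref{prop:bal} on this event yields
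\[
\limsup_{n\to\infty}\sqrt n\,\sup_\Gamma R\le\sqrt{dS}\,\big(\lambda+\sqrt{\pi/2}+1/\lambda\big)+e^{-2K^{1/3}}\sqrt{2dK\log K}.
\]
As $K\to\infty$ we have $S\sim K/3$ and $\lambda\sim\sqrt{2\log K}$, which gives the claim. \qed

\subsubsection*{Proof of Lemma \ref{lem:decode}}

(a) We use the relative deviation inequality of Vapnik and Chervonenkis; see \citet{AS} or \citet[Theorem 5.1]{BBL}. It states that if a class of sets picks out at most $\Pi$ subsets of any $2m$ points, then for a sample of size $m$
\[
P\big(\nu(A)-\nu_m(A)>y\sqrt{\nu(A)}\ \text{ for some $A$ in the class}\big)\le4\,\Pi\,e^{-my^2/4}.
\]
The polynomials of degree at most two form a vector space of dimension $D_q=(q+1)(q+2)/2$, so the sets $\{P>0\}$ have VC dimension at most $D_q$. By Sauer's lemma, the sets in \eqref{eq:regular} have $\Pi\le(2m+1)^{2D_q}$. Regularity thus fails with probability at most $4(2m+1)^{2D_q}\exp(-m^{\eta/4}/4)$. This tends to zero because $D_q=O(\log^3m)$.

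(b) Put $H:=(1-\eta)\log m$ and $\Lambda:=m^{1-\eta/2}$. Modify the procedure by setting the $\uu_i$ to zero from the first step at which the cumulative sum of the $|\uu_i|^2$ would exceed $2H$. If this happens, or if $\sum_w\phi_w>1/\eta$, set all the $\phi_w$ to zero. With the same errors $\ve_i$, the new $\phi_W$ equals the random variable in \eqref{eq:decode}. We may therefore assume that $\sum_i|\uu_i|^2\le2H$ and $\sum_w\phi_w\le1/\eta$ always hold, and we must bound $E\phi_W$.

For $\cc\in\mathbb R^q$, let $P_\cc$ be the law of $y=(y_1,\ldots,y_n)$ when the same procedure is run with $\cc$ in place of $\cc_W$. Let $\overline P:=\int P_\cc\,\nu(d\cc)$, with expectation $\overline E$, and let $\ell(\cc,y):=dP_\cc/d\overline P$. The density of $P_\cc$ is $\prod_i\varphi(y_i-\uu_i^t\cc)$, where $\varphi$ is the standard normal density and the $\uu_i$ depend on $y$ only. Under the prior $\nu$, the posterior distribution of $\cc$ is therefore $N(\bs\mu,(\bs I+\bs M)^{-1})$, with $\bs M:=\sum_i\uu_i\uu_i^t$ and $\bs\mu:=(\bs I+\bs M)^{-1}\sum_iy_i\uu_i$. By Bayes' formula $\ell$ is the ratio of the posterior density to the prior density, so
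\begin{equation}\label{eq:logl}
\log\ell(\cc,y)=\tfrac12\log\det(\bs I+\bs M)+\tfrac12\big\{|\cc|^2-(\cc-\bs\mu)^t(\bs I+\bs M)(\cc-\bs\mu)\big\}.
\end{equation}
The first term is at most $\frac12{\rm tr}\,\bs M\le H$. When $\cc\sim\nu$ and $y\sim P_\cc$, each of the two quadratic forms has the $\chi^2_q$ distribution. The second term therefore has second moment at most $2q$. Put
\[
F(y):=\int\ell(\cc,y)\,I\{\ell(\cc,y)\le\Lambda\}\,\nu(d\cc)\le1 .
\]
Then $\overline EF$ is the probability that $\ell(\cc,y)\le\Lambda$ under this joint law. Since $\log\Lambda-H=(\eta/2)\log m$, Chebyshev's inequality gives
\begin{equation}\label{eq:F}
\overline EF\ge1-\frac{8q}{\eta^2\log^2m}.
\end{equation}

We next pass from $\nu$ to the list. Define $F_m(y)$ like $F(y)$, with $\nu_m$ in place of $\nu$ and the same function $\ell$. For $0<s<\Lambda$ let $A_s:=\{\cc:s<\ell(\cc,y)\le\Lambda\}$. Then $F(y)=\int_0^\Lambda\nu(A_s)ds$ and $F_m(y)=\int_0^\Lambda\nu_m(A_s)ds$. By \eqref{eq:logl}, for every $y$ the set $A_s$ has the form required in \eqref{eq:regular}. The Cauchy--Schwarz inequality now gives, for every $y$,
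\[
F_m(y)\ge F(y)-m^{-1/2+\eta/8}\int_0^\Lambda\sqrt{\nu(A_s)}\,ds\ge F(y)-m^{-1/2+\eta/8}\sqrt{\Lambda F(y)}\ge F(y)-m^{-\eta/8}.
\]
In the actual experiment $P(\ell(\cc_W,y)\le\Lambda)=\overline EF_m$. Moreover,
\[
E\big[\phi_W\,I\{\ell(\cc_W,y)\le\Lambda\}\big]=\overline E\Big[\frac1m\sum_w\phi_w\,\ell(\cc_w,y)\,I\{\ell(\cc_w,y)\le\Lambda\}\Big]\le\frac{\Lambda}{m\eta}.
\]
Together with \eqref{eq:F}, these relations give
\[
E\phi_W\le\frac{8}{\eta^2\sqrt{\log m}}+m^{-\eta/8}+\frac{m^{-\eta/2}}{\eta},
\]
which is at most $\eta$ for $m\ge m_0(\eta)$. \qed

\subsubsection*{Proof of Proposition \ref{prop:lower}}

We construct a bounded density with bounded support in $\mathbb R^p$. An invertible affine map then carries the support into $[0,1]^p$ and preserves the linear models. Put
\[
a_l:=\tau_l^{-1/2},\qquad\zeta:=\frac{\eta\min_la_l}{4\sum_la_l},\qquad C_1:=\frac{24}{\zeta^2},\qquad m:=\lceil\eta K_0\rceil,\qquad\overline m:=K_0+m-1\le(1+\eta)K_0 .
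\]
For $K_1$ large enough, $\eta K_0>1$, $m\ge m_0(\eta)$ and $q\le(\log m)^{3/2}$.

\medskip\noindent\emph{Step 1: the subtypes.}
We claim that for $K_1$ large enough there are vectors $\cc_{l,w}\in\mathbb R^q$, $l\le L$, $w\le\overline m$, such that
\begin{itemize}
\item[(i)] $\big|\cc_{l,w}^t\cc_{l',w'}/q-I\{(l,w)=(l',w')\}\big|\le\zeta$ for all pairs;
\item[(ii)] for each $l$, a fraction of at least $1-\eta$ of the sublists of size $m$ of $\cc_{l,1},\ldots,\cc_{l,\overline m}$ are $\eta$-regular.
\end{itemize}
Draw the vectors independently from $\nu$. By the standard exponential bounds for sums of squares and of products of normal variables, a given pair violates (i) with probability at most $2e^{-q\zeta^2/8}\le2K_0^{-3}$. So (i) fails with probability at most $8L^2/K_0$. By Lemma \ref{lem:decode}(a) and Markov's inequality, the probability that (ii) fails also tends to zero as $K_0\to\infty$. This proves the claim, and we fix such vectors. They do not depend on $n$ or on the design.

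\medskip\noindent\emph{Step 2: the population and the prior.}
Split $\x\in\mathbb R^p$ into its first coordinate $x_1$, blocks $\x^{(1)},\ldots,\x^{(B)}\in\mathbb R^q$, and possibly some further coordinates. Subtype $(j,b,l,w)$, with $j\le J$, $b\le B$, $l\le L$ and $w\le\overline m$, has a center at which $x_1=j$, $\x^{(b)}=\cc_{l,w}$, and all other coordinates are zero. It has probability $\rho_l/(JB\overline m)$, and it is uniformly distributed on a ball around its center. The common radius of the balls is chosen below. This mixture is $f$.

Form $J$ disjoint groups of $K_0$ arms, and call these arms \emph{active}. Let $j(k)\in\{1,\ldots,J\}$ be the group of an active arm, and put $j(k):=0$ for the others. Independently for each $(j,b,l)$, give the arms $k$ of group $j$ distinct labels $W_{kbl}\in\{1,\ldots,\overline m\}$ by a uniformly random injection. The errors are $N(0,1)$, and
\[
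g_k(\x):=h\Big[\big(\max_la_l\big)\{2j(k)x_1-j(k)^2\}+\frac1q\sum_{b,l}a_l\,\cc_{l,W_{kbl}}^t\x^{(b)}\Big],\qquad
h^2:=\frac{2(1-\eta)\,Bq\,JK_0\log m}{(1+\eta)\,n},
\]
where the sum is omitted for inactive arms. These functions are affine. Since $h\to0$, they belong to $\Gamma$ for all large $n$.

Consider the center of subtype $(j,b,l,w)$. There $2j(k)x_1-j(k)^2=j^2-(j-j(k))^2$, so the first term in brackets is smaller by at least $\max_la_l$ for arms outside group $j$ than for arms inside it. By (i), the second term is within $\zeta\sum_{l'}a_{l'}\le\eta a_l/4$ of $a_lI\{W_{kbl}=w\}$. Hence an arm of group $j$ with label $W_{kbl}=w$, if there is one, is better than every other arm by at least $(1-\eta/2)ha_l$. Also $|\cc_{l,w}|^2\le(1+\eta/4)q$.

There are finitely many labelings, and $g_k/h$ does not depend on $n$. We can therefore choose the radius, independently of $n$, so that throughout each closed ball this advantage is at least $(1-\eta)ha_l$, and
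\begin{equation}\label{eq:support}
\sum_b|\x^{(b)}|^2\le(1+\eta)q .
\end{equation}

\medskip\noindent\emph{Step 3: one label at a time.}
Fix a selective design and a rule. For active $k$ put
\[
t_{kb}:=\frac{JK_0B}{(1+\eta)\,q\,n}\sum_{i:\,T_i=k}|\X_i^{(b)}|^2 .
\]
By \eqref{eq:support}, the average of $t_{kb}$ over the $JK_0B$ pairs $(k,b)$ is at most one. Let $\widetilde t$ be $t_{kb}$ for an independent, uniformly chosen pair, so that $E\,\widetilde t\le1$. Let $\phi_{kbl}(w)$ be the fraction of subtype $(j(k),b,l,w)$ to which the final rule recommends $k$, and let $\Phi_{kbl}:=\sum_w\phi_{kbl}(w)$. We claim that
\begin{equation}\label{eq:onelabel}
E\big[\phi_{kbl}(W_{kbl})\,I\{t_{kb}\le\tau_l,\ \Phi_{kbl}\le1/\eta\}\big]\le2\eta .
\end{equation}

Condition on $\omega$ and on all labels other than $W_{kbl}$. Then $W_{kbl}$ is uniform on the $m$ values that the other arms of its group do not use for $(b,l)$. These values form a uniformly random subset of size $m$. By (ii), the corresponding list of vectors is $\eta$-regular with probability at least $1-\eta$.

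Subtract from $Y_i$ all the terms of $g_{T_i}(\X_i)$ that do not involve the label $W_{kbl}$. What remains is
\[
y_i=\uu_i^t\cc_{l,W_{kbl}}+\ve_i,\qquad\uu_i:=\frac{ha_l}q\,\X_i^{(b)}\,I\{T_i=k\}.
\]
Under the conditioning, induction on $i$ shows that $(\X_i,T_i)$, and hence $\uu_i$, is a function of $y_1,\ldots,y_{i-1}$. Likewise the final rule is a function of $y_1,\ldots,y_n$. By the choice of $h$,
\[
\sum_i|\uu_i|^2=2(1-\eta)(\log m)\,t_{kb}/\tau_l .
\]
When the list is regular, Lemma \ref{lem:decode}(b) thus bounds the conditional expectation in \eqref{eq:onelabel} by $\eta$. Otherwise it is at most one. This proves \eqref{eq:onelabel}.

\medskip\noindent\emph{Step 4: the regret.}
Distinct triples $(k,b,l)$ correspond to distinct subtypes $(j(k),b,l,W_{kbl})$. Write ${\rm av}$ for the average over the pairs $(k,b)$. By Step 2 and $K_0/\overline m\ge1/(1+\eta)$, the regret averaged over the prior is at least
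\begin{equation}\label{eq:bayes}
\frac{1-\eta}{1+\eta}\,h\sum_l\rho_la_l\,E\,{\rm av}\{1-\phi_{kbl}(W_{kbl})\}.
\end{equation}
We have
\[
1-\phi_{kbl}(W_{kbl})\ge I\{t_{kb}\le\tau_l\}-I\{\Phi_{kbl}>1/\eta\}-\phi_{kbl}(W_{kbl})\,I\{t_{kb}\le\tau_l,\ \Phi_{kbl}\le1/\eta\}.
\]
The rule recommends one treatment to each patient, so the sum of $\Phi_{kbl}$ over the arms of a group is at most $\overline m\le2K_0$. Hence ${\rm av}\,I\{\Phi_{kbl}>1/\eta\}\le2\eta$. Together with \eqref{eq:onelabel}, this shows that the expectation in \eqref{eq:bayes} is at least $P(\widetilde t\le\tau_l)-4\eta$. The supremum over $\Gamma$ is at least the average over the prior, and $m\ge\eta K_0$. This gives \eqref{eq:lower}, which is trivial when its last factor is negative.

Finally, let the design be balanced and $JK_0=K$. The blocks are exchangeable under $f$, so $E|\X^{(b)}|^2\le(1+\eta)q/B$ by \eqref{eq:support}. By the law of large numbers, each $t_{kb}$ converges in probability to a constant that is at most one. \qed

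\subsubsection*{Proof of Proposition \ref{prop:seq}}

We first analyze Steps 1--4 without the cap of $10Kn_0$ subjects. A share is at most one, so no arm passes the smallest level $i\ge0$ with $\exp(2^i)\ge K$, and the procedure stops. Each batch consists of new subjects. We may therefore generate independent batches in advance for all arms and all levels up to this maximal one, whether or not they are used.

Put $e_{k,i}:=\|\widehat g_{k,i}-g_k\|$. By \eqref{eq:normtail} with $n'=2^in_0$,
\begin{equation}\label{eq:leveltail}
P(e_{k,i}>ar)\le2^{d/2}\exp(-4d\,2^ia^2)\le\exp(-3\cdot2^ia^2)\qquad\text{whenever }2^ia^2\ge1 .
\end{equation}
Let $i_k$ and $w_k$ be the final level and the final share of arm $k$. Then $\sum_kw_k=1$ and $w_k\le\exp(2^{i_k})/K$.

\medskip\noindent\emph{The number of subjects.}
Let $j_k$ be the largest level $i+1$ for which \eqref{eq:post} holds for the batches of arm $k$, and let $j_k:=0$ if there is none. The $j_k$ are independent. Inequality \eqref{eq:post} forces $e_{k,i}$ or $e_{k,i+1}$ to exceed $r2^{-i/4}$. By \eqref{eq:leveltail}, $P(j_k=i+1)\le2\exp(-3\cdot2^{i/2})$, and so
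\[
E\,4^{j_k}\le1+\sum_{i\ge0}2\cdot4^{i+1}\exp(-3\cdot2^{i/2})<4 .
\]

Suppose that $i_k>j_k$, and consider the moment at which arm $k$ is selected for its last move. Its level is $i_k-1\ge j_k$, so it will post no further estimate and $H_k$ is already final. Its share at that moment exceeds $\exp(2^{i_k-1})/K$. From then on the functions $H_{k'}$ of the other arms can only decrease, so the set on which $k$ is recommended can only grow. Thus $Kw_k>\exp(2^{i_k-1})$, which gives $2^{i_k}<2\log(Kw_k)\le Kw_k$.

In all cases, then, $2^{i_k}\le2^{j_k}+Kw_k$. The number of subjects used is at most
\[
n_0\sum_k2^{i_k+1}\le n_0\Big(2\sum_k2^{j_k}+2K\Big).
\]
The sum $\sum_k2^{j_k}$ has mean at most $2K$ and variance at most $4K$. By Chebyshev's inequality it exceeds $4K$ with probability at most $1/K$. Hence the cap is exceeded with probability at most $1/K$.

\medskip\noindent\emph{The regret.}
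By \eqref{eq:post}, the last posted estimate of arm $k$ is within $\sum_{i\ge0}2r2^{-i/4}<13r$ of $\widehat g_{k,i_k}$ in norm. At the end of the trial, therefore,
\[
-v(\x)\max_ie_{k,i}\le H_k(\x)-g_k(\x)\le v(\x)(13r+e_{k,i_k}).
\]
Let $k^*=k^*(\x)$ be a best treatment at $\x$, and let $k=\widehat\delta(\x)$. Since $H_k(\x)\ge H_{k^*}(\x)$,
\begin{equation}\label{eq:seqloss}
g_{k^*}(\x)-g_k(\x)\le v(\x)\big(\max_ie_{k^*,i}+13r+e_{k,i_k}\big).
\end{equation}
By \eqref{eq:leveltail},
\[
E(e_{k,i}^2-r^2)_+\le r^2\int_1^\infty\exp(-3\cdot2^iy)\,dy\le r^2\exp(-3\cdot2^i).
\]
It follows that $E\max_ie_{k,i}^2\le2r^2$ for every fixed $k$. This applies to $k^*(\x)$, which is not random. For the last term in \eqref{eq:seqloss}, the stopping condition gives
\[
E\sum_kw_ke_{k,i_k}^2\le r^2+\frac1K\sum_k\sum_i\exp(2^i)\,E(e_{k,i}^2-r^2)_+\le r^2+r^2\sum_{i\ge0}\exp(-2\cdot2^i)\le2r^2 .
\]
Integrate \eqref{eq:seqloss} over $\x$, take expectations, and apply the Cauchy--Schwarz inequality with $\|v\|^2=d$. The regret without the cap is then at most
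\[
(13+2\sqrt2)\,r\sqrt d\le16\,r\sqrt d=64\,d\sqrt{2/n_0}.
\]

The reserve rule is independent of the event that the cap is exceeded. Since $n/n_0\to20K$, Proposition \ref{prop:bal} gives for the actual design
\[
\limsup_{n\to\infty}\sqrt n\,\sup_\Gamma R\le64\,d\sqrt{40K}+\frac1K\sqrt{4dK\log K}\le410\,d\sqrt K .
\]
This completes the proof. \qed

\subsubsection*{Proof of Proposition \ref{prop:strata}}

Take a nondegenerate simplex in the interior of $[0,1]^p$. It has $d$ vertices, and its barycentric coordinates $\xi_1(\x),\ldots,\xi_d(\x)$ are affine functions. Let $f$ be the equal mixture of the uniform distributions on $d$ balls around the vertices. The balls lie in the cube and are so small that $\sum_{b'}|\xi_{b'}-I\{b'=b\}|\le1/4$ on ball $b$. Then $\sum_b\xi_b^2\le2$ on the support of $f$.

Let $W_1,\ldots,W_d$ be independent, with $P(W_b=0)=1/2$ and $P(W_b=k)=1/(2K)$ for $k=1,\ldots,K$. Take $N(0,1)$ errors and
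\[
g_k(\x):=\Delta\sum_b\xi_b(\x)\,I\{W_b=k\},\qquad\Delta^2:=\frac{\kappa\,dK}{2n},
\]
where $\kappa>0$ is chosen below. These functions belong to $\Gamma$ for large $n$. If $W_b=k\ge1$, then on ball $b$ arm $k$ is better than every other arm by at least $3\Delta/4$. Let $s_b$ be the probability that the rule recommends $W_b$ to a patient from ball $b$, given $W_b\ne0$, and let $\overline s$ be the average of the $s_b$. The regret averaged over the prior is at least $(3\Delta/8)(1-\overline s)$.

Let $P_{b,k}$ be the joint law of $\omega$, the labels $W_{b'}$ for $b'\ne b$, and the data, given $W_b=k$. By the chain rule for the Kullback--Leibler divergence,
\[
\kappa_b:=\frac1K\sum_{k=1}^K{\rm KL}(P_{b,0}\|P_{b,k})=\frac{\Delta^2}{2K}\,E\Big[\sum_i\xi_b(\X_i)^2\ \Big|\ W_b=0\Big]\le\frac{\Delta^2}K\,E\sum_i\xi_b(\X_i)^2 .
\]
The average of the $\kappa_b$ is therefore at most $2n\Delta^2/(dK)=\kappa$. Pinsker's inequality gives $s_b\le1/K+\sqrt{\kappa_b/2}$. With $\kappa=1/8$ we obtain $\overline s\le3/4$, and hence $N^-_{\rm sel}\ge c\,dK$.

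In a one-stage design the law of the pairs $(\X_i,T_i)$ does not depend on the labels, so ${\rm KL}(P_{b,k}\|P_{b,0})={\rm KL}(P_{b,0}\|P_{b,k})$. Fano's inequality then gives $s_b\le(\kappa_b+\log2)/\log K$. For $K\ge4$ and $\kappa=(\log K)/4$ we again obtain $\overline s\le3/4$, and hence $N^-_{\rm one}\ge c\,dK\log K$. For $K\le3$ this follows from the first bound, after decreasing $c$. \qed

\subsubsection*{Proof of Theorem \ref{thm:order}}

The classes are nested, so $N_{\rm sel}\le N_{\rm seq}\le N_{\rm one}\le N_{\rm bal}$. The second line of the theorem follows from Propositions \ref{prop:bal} and \ref{prop:strata}. The upper bound in the first line follows from Propositions \ref{prop:bal} and \ref{prop:seq}.

For the remaining lower bound put $D:=\min\{d,\log K\}$. Apply Proposition \ref{prop:lower} with $\eta=1/16$, $L=1$ and $\tau_1=2$, so that $C_1$ and $K_1$ are universal. By Markov's inequality $P(\widetilde t\le2)\ge1/2$, so the last factor in \eqref{eq:lower} is at least $2^{-1/2}/4$. Choose
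\[
K_0:=\min\big\{K,\lfloor e^{(p-2)/C_1}\rfloor\big\},\qquad J:=\lfloor K/K_0\rfloor,\qquad B:=\lfloor(p-1)/q\rfloor .
\]
Suppose that $D$ exceeds a sufficiently large universal constant $D_0$. Then $K_0\ge K_1$, $\log(K_0/16)\ge D/(2C_1)$ and $q\le p-2$. Consequently $JK_0\ge K/2$ and $Bq\ge(p-1)/2\ge d/4$, and \eqref{eq:lower} gives $N^-_{\rm sel}\ge c\,dKD$. If $D\le D_0$, the same bound, with a smaller $c$, follows from Proposition \ref{prop:strata}. \qed

\subsubsection*{Proof of Theorem \ref{thm:sharp}}

The upper bounds follow from Propositions \ref{prop:bal} and \ref{prop:lottery} and the nesting of the classes. For the lower bounds we apply Proposition \ref{prop:lower} with fixed $\eta$, $L$, $\tau_l$ and $\rho_l$, and with $K_0=K$, $J=1$ and $B=\lfloor(p-1)/q\rfloor$. Since $q=O(\log K)=o(p)$, we have $Bq/d\to1$. Also $\log(\eta K)/\log K\to1$.

For selective designs take $\tau_l:=3l/L$ and $\rho_l:=\sqrt{\tau_l}/Z$, where $Z:=\sum_l\sqrt{\tau_l}$. For every $t\ge0$,
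\[
\Psi(t)=\frac{\#\{l\le L:\ l\ge tL/3\}}Z\ge\frac LZ\Big(1-\frac t3\Big).
\]
Since $E\,\widetilde t\le1$ and $\Psi(0)=L/Z$, inequality \eqref{eq:lower} gives, for $\eta<1/6$,
\[
\liminf\frac{N^-_{\rm sel}}{dK\log K}\ge2\Big(\frac{1-\eta}{1+\eta}\Big)^3\Big(\frac LZ\Big)^2\Big(\frac23-4\eta\Big)^2 .
\]
Let $\eta\to0$ and $L\to\infty$. Then $Z/L\to\int_0^1\sqrt{3u}\,du=2/\sqrt3$, and the right side tends to $2\cdot\frac34\cdot\frac49=\frac23$.

For the balanced design take $L=1$ and $\tau_1=1+\eta$. By the last assertion of Proposition \ref{prop:lower}, $E\Psi(\widetilde t\,)\to\Psi(0)=(1+\eta)^{-1/2}$ as $n\to\infty$, and the law of $\widetilde t$ does not depend on the rule. Hence, for $\eta<1/4$,
\[
\liminf\frac{N^-_{\rm bal}}{dK\log K}\ge2\Big(\frac{1-\eta}{1+\eta}\Big)^3\frac{(1-4\eta)^2}{1+\eta},
\]
and the right side tends to $2$ as $\eta\to0$. \qed

\end{document}
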